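# Byzantine-Robust Aggregation from Scalar Medians: From Coordinate-wise Rules to Muon

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many scalar medians are needed to aggregate gradients robustly in a given norm, in the linear (non-squared) sense of Bolatov et al. [1]. If the norm ignores the signs of coordinates, one median per coordinate gives a dimension-free robustness coefficient, and the trimmed mean attains the exact optimum. The geometry of Muon behaves differently. For the nuclear norm on $p\times q$ matrices with $p\le q$, the best coefficient obtainable from $m\ge pq$ medians is $\Theta\big(1+\sqrt{p/\log(em/pq)}\big)$, even with adaptively chosen linear measurements and arbitrary decoding. For $m\ge(pq)^2$ we determine the trade-off for every unitarily invariant norm, and random rank-one measurements attain it. These rates hold for a fixed Byzantine fraction and a number of Byzantine workers at least logarithmic in $m$. The lower bound extends to the bias floor of every optimization method that sees gradients only through medians.

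## 1 Introduction

Many defenses against Byzantine workers reduce vector aggregation to scalar aggregation. The coordinate-wise median and trimmed mean [2] are the standard examples. Such rules can run on separate shards of a model, and they suit encrypted computation [3, 4].

Bolatov, Horváth, Takáč and Gorbunov [1] analyze normalized momentum under $(L_0,L_1)$-smoothness with a linear notion of robustness. It bounds the aggregation error by $\kappa$ times the mean distance of the regular vectors from their average. Their bias floor is $4\kappa\zeta$, where $\zeta$ measures heterogeneity. For the coordinate-wise median they obtain $\kappa$ of order $\sqrt d$, and they regard this factor as a limitation of coordinate-wise rules. They also propose Byz-LMO, a version of their method for general norms that includes a robust variant of Muon [5].

Taken together, these two points raise a question. *In which norms can a dimension-free aggregator be built from scalar medians, and how many medians does it take?* If the given coordinates fail, the server might change basis, use redundant measurements, or choose each measurement after seeing earlier answers.

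**Contributions.** We show that the factor $\sqrt d$ is unnecessary in the Euclidean norm. Coordinate-wise rules are governed by the unconditional constant of the basis. When it equals one, the trimmed mean is exactly optimal among all aggregators (Theorem 1). For an arbitrary norm, we characterize the best coefficient from $m$ medians up to a logarithmic factor (Theorem 2).

Our main result removes this factor for unitarily invariant matrix norms and gives an explicit formula (Theorems 3 and 4). With enough workers, a bounded coefficient on $p\times p$ matrices costs $e^{\Theta(p)}$ medians in the nuclear norm and $e^{\Theta(\sqrt p)}$ in the operator norm. In the Frobenius norm it costs $p^2$. The attack is simple: every Byzantine worker sends zero. The same trade-off governs the bias floor (Corollary 2).

## 2 Assumptions and Problem Setup

**Problem.** There are $n$ workers, of which $B=\delta n$ are Byzantine, with $1\le B<n/2$. The regular workers form an unknown set $\mathcal G$ of size $G=n-B$. The objective is $f=\frac1G\sum_{i\in\mathcal G}f_i$ on $\mathbb R^d$. Steps are measured in a norm $\|\cdot\|$ and gradients in its dual $\|\cdot\|_*$. For Muon these are the operator and nuclear norms.

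**Assumptions.** The following conditions are used only in Corollary 2. We take gradients to be exact, since our subject is the bias floor.

**Assumption 1 (Smoothness).** The function $f$ is bounded below by $f^*$. For all $i\in\mathcal G$ and all $x,y$,
$$\|\nabla f_i(x)-\nabla f_i(y)\|_*\le\Big(L_0+L_1\sup_{u\in[x,y]}\|\nabla f_i(u)\|_*\Big)\|x-y\|.$$

**Assumption 2 (Heterogeneity).** For all $x$, $\frac1G\sum_{i\in\mathcal G}\|\nabla f_i(x)-\nabla f(x)\|_*^2\le\zeta^2$.

**Definition 1 (Robust aggregator, after [1]).** A rule $A$ is $(\delta,\kappa)$-robust if, for all inputs and every set $\mathcal G$ of size $G$,
$$\|A(v_1,\dots,v_n)-\bar v\|_*\le\frac\kappa G\sum_{i\in\mathcal G}\|v_i-\bar v\|_*,\qquad \bar v:=\frac1G\sum_{i\in\mathcal G}v_i.$$

**Definition 2 (Median procedure).** A *probe* is a nonzero $u\in\mathbb R^d$. Its answer is the exact median of $\langle u,v_1\rangle,\dots,\langle u,v_n\rangle$, with the midpoint convention for even $n$. An *$m$-median procedure* accesses its inputs only through at most $m$ adaptively chosen probes. Its computation is unrestricted. We write $\kappa_m$ for the infimum of the coefficients of deterministic $m$-median aggregators.

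**Notation.** The letters $c,C$ denote positive absolute constants. For $M\ge1$, put
$$\kappa_0:=\frac{G}{n-2B},\qquad \omega(M):=\frac{B}{5G}(20M)^{-3/B}.$$
Then $\omega(M)\ge c\delta$ whenever $B\ge\max\{2,\log(eM)\}$.

For matrices we identify $\mathbb R^d$ with $\mathbb R^{p\times q}$, where $p\le q$ and $d=pq$. A norm is *unitarily invariant* if it depends only on the singular values $\sigma_1\ge\dots\ge\sigma_p$. For such a norm and $\ell\ge1$, define
$$\alpha:=\max_{Y\ne0}\frac{\|Y\|_F}{\|Y\|_*},\qquad \beta(\ell):=\max_{Z\ne0}\frac{\|Z\|_*}{\sqrt\ell\,\|Z\|_F+\ell\,\|Z\|_{\rm op}},\qquad \Lambda(\ell):=\alpha\beta(\ell).$$
For $t\ge1$ we have $\Lambda(t\ell)\le\Lambda(\ell)\le t\Lambda(t\ell)$.

## 3 Related Work

**Byzantine-robust aggregation.** Allouah et al. [6] prove dimension-free bounds for coordinate-wise rules under the squared Euclidean definition. Bareilles et al. [7] study optimal coefficients under that definition. Gravin and Jia [8] show that the coordinate-wise median gives a dimension-free approximation for facility location in $\ell_r$. Malinovsky et al. [9] analyze the convergence of Byzantine-robust Muon.

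The bound $2\kappa_0$ for the geometric median in [1] uses only the triangle inequality, so it holds in every norm. Our lower bounds therefore concern the reduction to scalars. Our attack hides inside the spread of the regular workers, an idea familiar from ALIE [10].

**Mean estimation and the geometry of norms.** Lugosi and Mendelson [11] estimate means in general norms using medians along all extreme directions of the dual ball. Aden-Ali et al. [12] compare such estimators with coordinate-wise ones in $\ell_r$. The closest query lower bound we know is that of Li et al. [13], for Schatten-$r$ norms with $r>2$. It concerns statistical queries with adversarial additive error, whereas our medians are exact.

Gordon and Lewis [14] proved that Schatten classes other than the Hilbert–Schmidt class lack local unconditional structure. Pisier [15] obtained obstructions to embedding them in lattices. Averaging over left and right rotations comes from this line of work. We also borrow Gluskin's use of Šidák's inequality [16], Cauchy projections [17], and the principle that importance sampling needs about $e^{\rm KL}$ samples [18]. To our knowledge, the trade-off between the number of medians and the robustness coefficient has not been studied.

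## 4 New Method: R1-Med

Let the norm be unitarily invariant, fix $\ell\ge1$, and let $P=N(0,I_{p+q})$. Choose a $\frac12$-net $\mathcal N$ of the unit ball of $\|\cdot\|$ with $0\in\mathcal N$ and $|\mathcal N|\le5^d$. For $W\in\mathcal N$, set $H=W/\beta(\ell)$ and
$$Q_W:=N\left(0,\ I+\begin{pmatrix}(HH^\top)^{1/2}&H\\H^\top&(H^\top H)^{1/2}\end{pmatrix}\right),\qquad \phi_W:=\min\Big\{\frac{dQ_W}{dP},\,e^{3600\ell}\Big\}.$$

**Algorithm 1: R1-Med (rank-one medians).**

1. Once, before training, draw $(a_j,b_j)\in\mathbb R^p\times\mathbb R^q$ independently from $P$ for $j=1,\dots,m$.
2. Given $v_1,\dots,v_n$, compute $y_j=\operatorname{med}_{i}\,a_j^\top v_ib_j$.
3. Return a minimizer over $x$ of
$$\max_{W\in\mathcal N}\ \frac1m\sum_{j=1}^m\phi_W(a_j,b_j)\,\big|a_j^\top xb_j-y_j\big|.$$

An unweighted fit would measure the error only in the Frobenius norm. The weights $\phi_W$ favor the rare probes that correlate with the step direction $W$. A larger budget provides more strongly correlated probes.

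**Remark 1.** Step 3 is a convex problem, but the net is exponentially large. The method shows what $m$ medians can achieve, and we make no claim about its running time.

## 5 Robustness Analysis

All proofs are in the appendices. A rule is *coordinate-wise* in a basis if each output coordinate depends only on the same coordinate of the inputs. The *unconditional constant* $\chi$ of the basis is the largest operator norm, with respect to $\|\cdot\|_*$, of a diagonal map with entries in $[-1,1]$.

**Theorem 1 (Coordinate-wise rules).** Fix any norm and any basis.

(a) The coordinate-wise median is $(\delta,\chi\kappa_0)$-robust. The coordinate-wise mean with $B$ values trimmed from each side is $(\delta,\chi\kappa_0/2)$-robust.

(b) Every aggregator has $\kappa\ge\kappa_0/2$.

(c) Every coordinate-wise aggregator has $\kappa\ge\chi/(2\lceil n/B\rceil)$.

In every $\ell_r$ norm we have $\chi=1$, so the optimal coefficient is exactly $\kappa_0/2$. For the Euclidean coordinate-wise median, (a) improves the bound $2\sqrt d\,\kappa_0$ of [1] to $\kappa_0$.

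Call a seminorm $\|\cdot\|_E$ on $\mathbb R^m$ *monotone* if $|y|\le|z|$ entrywise implies $\|y\|_E\le\|z\|_E$. Let $U_m$ be the infimum of all $D$ for which some linear $T:\mathbb R^d\to\mathbb R^m$ and some monotone seminorm satisfy
$$\|x\|_*/D\le\|Tx\|_E\le\|x\|_*\quad\text{for all }x.\tag{1}$$

**Theorem 2 (Arbitrary norms).** For $m\ge d$ and $B\ge2$,
$$\frac{\omega(m)\,U_m}{40\log(20nm)}\le\kappa_m\le2\kappa_0U_m.$$

In the remaining results the norm is unitarily invariant.

**Theorem 3 (Robustness of R1-Med).** There is an absolute constant $C_0\ge1$ with the following property. If $m\ge de^{C_0\ell}$, then with probability at least $1-e^{-d}$ over Step 1, R1-Med is $(\delta,\kappa)$-robust with $\kappa=80\kappa_0(1+\Lambda(\ell))$. Moreover, for all $m\ge d$,
$$\kappa_m\le C\kappa_0\big(1+\Lambda(\log(em/d))\big).$$

The guarantee holds for all inputs simultaneously, so the adversary may know the probes.

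**Theorem 4 (Lower bounds).** Let $B\ge2$.

(a) Let $\zeta>0$ and $\ell=\log(em)$, and suppose $\Lambda(\ell)\ge48$. Consider a randomized $m$-median procedure that returns at most $m$ matrices. There is an input with $\frac1G\sum_{i\in\mathcal G}\|v_i-\bar v\|_*^2\le\zeta^2$ on which, with probability at least $3/4$, every returned matrix $z$ satisfies
$$\|z-\bar v\|_*\ge c\,\omega(m)\Lambda(\ell)\,\zeta.$$

(b) For the nuclear norm and all $m\ge d$,
$$\kappa_m\ge c\,\omega(m/d)\sqrt{\frac p{\log(em/d)}}.$$

**Corollary 1 (Optimal coefficient).** Let $B\ge2$, and let $\asymp$ hide constants depending only on $\delta$. For the nuclear norm,
$$\kappa_m\asymp1+\sqrt{\frac p{\log(em/d)}}\qquad\text{if }m\ge d\text{ and }B\ge\log(em/d).$$
For every unitarily invariant norm,
$$\kappa_m\asymp1+\Lambda(\log(em))\qquad\text{if }m\ge d^2\text{ and }B\ge\log(em).$$

With $\ell=\log(em)$, the second formula gives the following rates.

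| Gradient norm | Order of $\kappa_m$ |
|---|---|
| Nuclear (Muon) | $1+\sqrt{p/\ell}$ |
| Schatten-$r$, $1\le r\le2$ | $1+p^{1/r-1/2}\,\ell^{-1/2}$ |
| Schatten-$r$, $2\le r<\infty$ | $1+p^{1/2-1/r}\,\ell^{1/r-1}$ |
| Operator | $1+\sqrt p/\ell$ |

A *median-based method with $m$ probes* learns about the workers only through medians of $\langle u,\sum_tc_t\nabla f_i(x_t)\rangle$. It chooses $u$, $c_t$ and $x_t$ adaptively and may randomize. It may run for any finite number of rounds, using at most $m$ distinct probes $u$. This includes Byz-LMO with worker momentum and the coordinate-wise median.

**Corollary 2 (Bias floor).** Let $m\ge d^2$, $\ell=\log(em)$, $B\ge\max\{2,\ell\}$ and $\Lambda(\ell)\ge48$. Let $L_0>0$. Under Assumptions 1 and 2, the optimal worst-case value of $\mathbb E\|\nabla f(\hat x)\|_*$ for the output $\hat x$ of such a method, as the number of rounds grows, is $\asymp\Lambda(\ell)\zeta$. The lower bound holds for strongly convex quadratics, and for the best of $m$ returned points.

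**Proof roadmap.** The argument has three parts.

1. **Decoding (Lemmas 1 and 2).** Definition 1 is linear, so the scalar guarantees add up in any monotone seminorm.
2. **Tilting (Lemma 3).** Reweighting rank-one probes at entropy cost $O(\ell)$ reproduces the norm $\|x\|_F+\|x\|_*/\beta(\ell)$.
3. **Pinning (Lemmas 4 and 5).** We spread the regular workers along matrices of small norm and hide their mean along a matrix of large norm. Every requested median then equals the Byzantine value, zero, so adaptivity reveals nothing.

**Remark 2 (No basis helps Muon).** Apply Theorems 1(a) and 4(b) with $n=5$, $B=2$ and $m=d$. This recovers the Gordon–Lewis bound $\chi\ge c\sqrt p$ for every basis under the nuclear norm. By Theorem 1(c), every coordinate-wise rule in every basis then has $\kappa\ge c\delta\sqrt p$. This holds for all $n$ and $B$, whatever scalar rules are used.

## 6 Conclusion

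Scalar medians give dimension-free robustness in norms that ignore coordinate signs. In the nuclear norm, with logarithmically many Byzantine workers, polynomially many medians improve on the entrywise median by at most the square root of a logarithm. A dimension-free Byzantine-robust Muon therefore needs other information about the workers, such as nuclear-norm distances.

We leave open the logarithmic gap in Theorem 2, the sharp dependence on $\delta$, and the regime $B\ll\log(m/d)$.

## A Technical Lemmas

We use the following standard facts.

- **Nets.** The unit ball and the unit sphere of a $d$-dimensional norm have $\varepsilon$-nets of size at most $(1+2/\varepsilon)^d$.
- **Gaussian concentration.** An $L$-Lipschitz function $F$ of a standard Gaussian vector has variance at most $L^2$, and $\Pr(F\le\mathbb EF-t)\le e^{-t^2/2L^2}$. A standard Gaussian $p\times q$ matrix $g$ with $p\le q$ has $\mathbb E\|g\|_{\rm op}\le2\sqrt q$, and hence $\mathbb E\|g\|_{\rm op}^2\le5q$.
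- **Šidák's inequality.** For centered jointly Gaussian $\xi_j$, $\Pr(\max_j|\xi_j|\le\theta)\ge\prod_j\Pr(|\xi_j|\le\theta)$.
- **Bernstein's inequality.** If $\mathbb Ee^{|\xi|/K}\le3$ and $0<t\le K$, an average of $m$ independent copies of $\xi$ deviates from $\mathbb E\xi$ by more than $t$ with probability at most $2e^{-cmt^2/K^2}$.
- **Von Neumann's inequality.** $\langle x,y\rangle\le\sum_t\sigma_t(x)\sigma_t(y)$.

For independent standard Gaussians $g,g'$ and $|\theta|\le\frac12$, we also have
$$\mathbb Ee^{\theta gg'}=(1-\theta^2)^{-1/2}\le e^{\theta^2}.\tag{2}$$

**Lemma 1 (Scalar rules).** On $\mathbb R$, the median is $(\delta,\kappa_0)$-robust and the trimmed mean is $(\delta,\kappa_0/2)$-robust.

*Proof.* Put $S=\sum_{i\in\mathcal G}(v_i-\bar v)_+=\frac12\sum_{i\in\mathcal G}|v_i-\bar v|$. At least $n/2-B$ regular inputs are at least as large as the median. So the median exceeds $\bar v$ by at most $2S/(n-2B)$.

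The $(B+t)$-th largest input is at most the $t$-th largest regular input. Averaging over $1\le t\le n-2B$ shows that the trimmed mean exceeds $\bar v$ by at most $S/(n-2B)$. The bounds from below are symmetric. ∎

**Lemma 2 (Decoding).** Suppose (1) holds. Let $y$ be the coordinate-wise median of $Tv_1,\dots,Tv_n$. Returning a minimizer $\hat v$ of $\|Tx-y\|_E$ is $(\delta,2\kappa_0D)$-robust.

*Proof.* A minimizer exists because (1) makes the objective coercive. By Lemma 1, $|y-T\bar v|\le\frac{\kappa_0}G\sum_{i\in\mathcal G}|T(v_i-\bar v)|$ entrywise. Minimality, monotonicity and (1) give
$$\frac{\|\hat v-\bar v\|_*}D\le\|T\hat v-T\bar v\|_E\le2\|y-T\bar v\|_E\le\frac{2\kappa_0}G\sum_{i\in\mathcal G}\|v_i-\bar v\|_*.\qquad∎$$

**Lemma 3 (Tilted probes).** In the setting of Section 4, put
$$\tau=1/\beta(\ell),\qquad \nu(x)=\|x\|_F+\tau\|x\|_*,\qquad \Phi_W(x)=\mathbb E_P\big[\phi_W(a,b)\,|a^\top xb|\big].$$
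Then $\frac15\nu(x)\le\max_{W\in\mathcal N}\Phi_W(x)\le3\nu(x)$ for all $x$.

*Proof.* Write $H=\tau W=USV^\top$, where $S=\operatorname{diag}(\lambda_1\ge\dots\ge\lambda_p)$ and $U,V$ have orthonormal columns. Under $Q_W$ we may take
$$a=g+US^{1/2}\xi,\qquad b=g'+VS^{1/2}\xi,$$
with independent standard Gaussian vectors $g,g',\xi$. In particular, $\mathbb E_{Q_W}[a^\top xb]=\langle H,x\rangle$.

*Entropy.* Let $\Sigma=\sum_t\min\{\lambda_t^2,\lambda_t\}$ and $Z=U\operatorname{diag}(\min\{\lambda_t,1\})V^\top$. Then $\|Z\|_F^2\le\Sigma$ and $\|Z\|_{\rm op}\le1$. The definition of $\beta$ gives
$$\Sigma=\langle H,Z\rangle\le\tau\|Z\|_*\le\sqrt{\ell\Sigma}+\ell,$$
so $\Sigma\le3\ell$. The covariance of $Q_W$ has eigenvalues $1+2\lambda_t$ and $1$. Therefore
$${\rm KL}(Q_W\|P)=\sum_t\big(\lambda_t-\tfrac12\log(1+2\lambda_t)\big)\le\Sigma\le3\ell.$$
Let $R=dQ_W/dP$. Since $R\log(1/R)\le1/e$, we have $\mathbb E_{Q_W}(\log R)_+\le3\ell+1/e\le4\ell$. Markov's inequality gives $Q_W(R>e^{3600\ell})\le1/900$.

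*Second moment.* Rotating $H$ to align with $x$ shows that $\sum_t\lambda_t\sigma_t(x)\le\tau\|x\|_*$. With $M=S^{1/2}U^\top xVS^{1/2}$,
$$a^\top xb=g^\top xg'+g^\top xVS^{1/2}\xi+\xi^\top S^{1/2}U^\top xg'+\xi^\top M\xi.$$
The first term has second moment $\|x\|_F^2$. By von Neumann's inequality, each middle term has second moment at most $\sum_t\lambda_t\sigma_t(x)^2\le\|x\|_F\,\tau\|x\|_*$.

For the last term, $\lambda_s\lambda_t\le(\lambda_s^2+\lambda_t^2)/2$ and the same inequality give $\|M\|_F^2\le\sum_t\lambda_t^2\sigma_t(x)^2\le\tau^2\|x\|_*^2$. Also $|\operatorname{tr}M|\le\tau\|x\|_*$. Its second moment is thus at most $(\operatorname{tr}M)^2+2\|M\|_F^2\le3\tau^2\|x\|_*^2$.

Adding the four $L_2$ norms gives $(\mathbb E_{Q_W}|a^\top xb|^2)^{1/2}\le3\nu(x)$. Since $\phi_W\le R$, the upper bound follows.

*Lower bound.* By Cauchy–Schwarz,
$$\Phi_W(x)\ge\mathbb E_{Q_W}\big[|a^\top xb|\,\mathbf 1\{R\le e^{3600\ell}\}\big]\ge\tau\langle W,x\rangle-\tfrac1{10}\nu(x).$$
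Some $W\in\mathcal N$ has $\langle W,x\rangle\ge\|x\|_*/2$. For $W=0$, Jensen's inequality gives $\Phi_0(x)=\sqrt{2/\pi}\,\mathbb E\|xb\|_2\ge\frac2\pi\|x\|_F$. The average of these two lower bounds is at least $\nu(x)/5$. ∎

All our lower bounds for median procedures use one configuration. Let $B\ge2$, $h=\lfloor G/2\rfloor$ and $s=\lfloor B/2\rfloor$. Given $X,Y_1,\dots,Y_h$, the regular workers send $X\pm Y_i$. If $G$ is odd, the remaining one sends $X$. The Byzantine workers send $0$. Thus $\bar v=X$.

A probe $u$ is *covered at level $\lambda$* if fewer than $s$ indices satisfy $|\langle u,Y_i\rangle|<\lambda$.

**Lemma 4 (Pinning).**

(a) The answer to $u$ is $0$ if $\langle u,X\rangle=0$, or if $u$ is covered at a level $\lambda\ge|\langle u,X\rangle|$.

(b) If the $Y_i$ are independent and $\Pr(|\langle u,Y_i\rangle|<\lambda)\le\omega(M)$, then $u$ is covered at level $\lambda$ with probability at least $1-1/(20M)$.

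*Proof.* (a) Every probe is covered at level $0$, so it suffices to treat the second case. A pair with $|\langle u,Y_i\rangle|\ge\lambda$ contributes at most one positive value. Hence at most $\lceil G/2\rceil+s-1<n/2$ values are positive. The same holds for negative values, so the median is $0$.

(b) The failure probability is at most $\binom hs\omega(M)^s\le(eh\,\omega(M)/s)^s$. Since $h\le G/2$ and $s\ge B/3$, this is at most $(20M)^{-3s/B}\le1/(20M)$. ∎

**Lemma 5 (Random rotations).** Let the norm be unitarily invariant and $\ell=\log(em)$. There are random matrices $Y,Z$ with $\mathbb E\|Y\|_*^2\le100/\alpha^2$ and $\|Z\|_*=\beta(\ell)$ such that, for every $u$ with $\|u\|_F=1$ and every $t>0$,
$$\Pr\big(\sqrt d\,|\langle u,Y\rangle|<t\big)\le t,\qquad \Pr\big(\sqrt d\,|\langle u,Z\rangle|>24\big)\le\frac1{20m}.$$

*Proof.* Let $\Gamma_1\in\mathbb R^{p\times p}$ and $\Gamma_2\in\mathbb R^{q\times q}$ have independent centered Gaussian entries of variances $1/p$ and $1/q$. By rotation invariance, for any fixed $x$,
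$$\sqrt d\,\langle u,\Gamma_1x\Gamma_2\rangle\ \overset{\rm law}=\ \sum_{j,k\le p}\sigma_j(u)\sigma_k(x)\,g_{jk}g'_{jk},\tag{3}$$
where all the $g_{jk},g'_{jk}$ are independent standard Gaussians.

*The matrix $Y$.* Choose $Y_0$ with $\|Y_0\|_F=1$ and $\|Y_0\|_*=1/\alpha$. Let $Y$ be the sum of two independent copies of $\Gamma_1Y_0\Gamma_2$. The moment bound follows from $\|\Gamma_1Y_0\Gamma_2\|_*\le\|\Gamma_1\|_{\rm op}\|Y_0\|_*\|\Gamma_2\|_{\rm op}$ and $\mathbb E\|\Gamma_i\|_{\rm op}^2\le5$.

By (3), $\sqrt d\langle u,Y\rangle$ is conditionally a centered Gaussian whose variance $\mathcal V$ is a convex combination of chi-square variables with two degrees of freedom. Convexity gives $\mathbb E\mathcal V^{-1/2}\le\sqrt{\pi/2}$. So its density is at most $1/2$, which proves the first estimate.

*The matrix $Z$.* Choose $Z_0$ with $\sqrt\ell\|Z_0\|_F+\ell\|Z_0\|_{\rm op}=1$ and $\|Z_0\|_*=\beta(\ell)$. Take polar decompositions $\Gamma_1=O_1S_1$ and $\Gamma_2=S_2O_2$, whose four factors are independent. Put $Z=O_1Z_0O_2$.

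By rotation invariance, $\mathbb ES_1=c_1I$, where $c_1=\mathbb E\sigma$ for a uniformly chosen singular value $\sigma$ of $\Gamma_1$. We have $\mathbb E\sigma^2=1$ and $\mathbb E\sigma^4=2+1/p\le3$, so Hölder's inequality gives $c_1\ge3^{-1/2}$. Likewise $\mathbb ES_2=c_2I$ with $c_2\ge3^{-1/2}$. Thus $\mathbb E[\Gamma_1Z_0\Gamma_2\mid O_1,O_2]=c_1c_2Z$. Jensen's inequality, (2) and (3) give
$$\mathbb E\exp\Big(\pm\tfrac\ell2c_1c_2\sqrt d\,\langle u,Z\rangle\Big)\le e^{\ell^2\|Z_0\|_F^2/4}\le e^{\ell/4}.$$
The second probability is therefore at most $2e^{\ell/4-4\ell}\le1/(20m)$. ∎

## B Proofs of the Main Results

The *zero run* of a procedure is its execution when every answer is $0$. If all the probes of the zero run have answer $0$ on an input, then by induction the procedure follows the zero run on that input.

### B.1 Proof of Theorem 1

(a) Let $\kappa$ be the scalar coefficient from Lemma 1, and put $z_i=v_i-\bar v$. Coordinate $j$ of the error has magnitude at most $\frac\kappa G\sum_{i\in\mathcal G}|z_{ij}|$. It can therefore be written as $\frac\kappa G\sum_{i\in\mathcal G}\theta_{ij}z_{ij}$ with $|\theta_{ij}|\le1$. The error is then $\frac\kappa G\sum_i\operatorname{diag}(\theta_i)z_i$, whose norm is at most $\frac{\chi\kappa}G\sum_i\|z_i\|_*$.

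(b) Take $\|x\|_*=1$. Let $n-2B$ inputs equal $0$, let $B$ equal $x$, and let $B$ equal $-x$. Either nonzero group may be Byzantine. The two possible means are $\pm Bx/G$, each with mean deviation $2B(G-B)/G^2$. One of the two errors is at least $B/G$, so $\kappa\ge G/(2(G-B))=\kappa_0/2$.

(c) Fix $x$ and a coordinate projection $\Pi$. Let $A_k$ be the output when the first $k$ workers send $x$ and the others send $0$. Robustness gives $A_0=0$ and $A_n=x$.

Let $k<k'\le\min\{k+B,n\}$, and change the inputs $k+1,\dots,k'$ from $0$ to $\Pi x$. The rule is coordinate-wise, so its output changes from $A_k$ to $A_k+\Pi(A_{k'}-A_k)$. The two configurations agree on some $G$ workers, whose mean deviation is at most $\|x\|_*/2$. Hence $\|\Pi(A_{k'}-A_k)\|_*\le\kappa\|x\|_*$.

Telescoping gives $\|\Pi x\|_*\le\lceil n/B\rceil\kappa\|x\|_*$. A diagonal map with entries in $[-1,1]$ is a convex combination of differences of two coordinate projections. So $\chi\le2\lceil n/B\rceil\kappa$. ∎

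### B.2 Proof of Theorem 2

The upper bound is Lemma 2. For the lower bound, let the rows of $T$ be the probes $u_j$ of the zero run, padded to $m$ nonzero probes. Define
$$\|z\|_E=\inf\Big\{\sum_t\|x_t\|_*:\ |z|\le\sum_t|Tx_t|\Big\},$$
with the infimum over finite families. This is a monotone seminorm, and $\|Tx\|_E\le\|x\|_*$. By the definition of $U_m$, there are $x$ and $x_t$ with
$$\|x\|_*=1,\qquad |Tx|\le\sum_t|Tx_t|,\qquad \sum_t\|x_t\|_*<2/U_m.$$
Carathéodory's theorem for cones, applied to the vectors $(|Tx_t|,\|x_t\|_*)\in\mathbb R^{m+1}$, lets us assume there are at most $m+1$ terms.

Let $Y_i=\sum_t\xi_{it}x_t$ with independent standard Cauchy variables $\xi_{it}$. Then $\langle u_j,Y_i\rangle$ is Cauchy with scale $r_j=\sum_t|\langle u_j,x_t\rangle|\ge|\langle u_j,x\rangle|$. The standard Cauchy density is below $1/2$. By Lemma 4(b), with probability at least $0.95$, every $u_j$ is covered at level $\omega(m)r_j$.

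Put $R=20nm$. With probability at least $0.95$, all $|\xi_{it}|\le R$. Also $\mathbb E[|\xi_{it}|\mathbf 1\{|\xi_{it}|\le R\}]=\frac1\pi\log(1+R^2)\le\log R$. By Markov's inequality, $\frac1h\sum_i\|Y_i\|_*\le40\log R/U_m$ with probability at least $0.9$.

Fix $Y_i$ for which the probes are covered and this bound holds. By Lemma 4(a), both choices $X=\pm\omega(m)x$ produce the zero run. One of them has error at least $\omega(m)$, while the mean deviation is at most $40\log R/U_m$. ∎

### B.3 Proof of Theorem 3

Let $(Tx)_j=a_j^\top xb_j$, and define the monotone seminorm
$$\|z\|_E=\max_{W\in\mathcal N}\frac1m\sum_j\phi_W(a_j,b_j)|z_j|.$$
Take a $\frac1{100}$-net of the sphere $\{\nu=1\}$ with at most $201^d$ points. For $x$ in this net, (2) gives $\mathbb E_Pe^{|a^\top xb|/2}\le2e^{1/4}\le3$. Bernstein's inequality therefore applies to $\phi_W|a^\top xb|$ with $K=2e^{3600\ell}$.

Except with probability $2\cdot1005^d\exp(-cme^{-7200\ell})$, the empirical averages are within $\frac1{100}$ of $\Phi_W(x)$ for all $W\in\mathcal N$ and all $x$ in the net. This probability is at most $e^{-d}$ when $C_0$ is large enough.

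On this event, Lemma 3 gives $0.19\le\|Tx\|_E\le3.01$ on the net. The maximum $S$ of $\|Tx\|_E$ on the whole sphere satisfies $S\le3.01+S/100$, so $S\le4$. The minimum is then at least $0.19-0.04\ge0.1$. Hence, for all $x$,
$$\tfrac\tau{10}\|x\|_*\le\tfrac1{10}\nu(x)\le\|Tx\|_E\le4\nu(x)\le4(\alpha+\tau)\|x\|_*.$$
After rescaling, this is (1) with $D=40(1+\Lambda(\ell))$. Lemma 2 proves the first claim.

For the second claim, let $\ell'=\log(em/d)$. If $m\ge de^{C_0}$, use the first claim with $\ell=\log(m/d)/C_0\ge\ell'/(2C_0)$. Otherwise $\ell'\le C_0+1$, and we use the entrywise median. It has coefficient $\kappa_0$ in the Frobenius norm by Theorem 1(a). Since $\|x\|_*\le2\beta(1)\|x\|_F$, its coefficient in $\|\cdot\|_*$ is at most $2\kappa_0\Lambda(1)\le2\kappa_0(C_0+1)\Lambda(\ell')$. ∎

### B.4 Proof of Theorem 4

**Part (a).** Fix the procedure's coins. Its zero run has probes $u_j$, which we normalize to $\|u_j\|_F=1$, and outputs $z_j$. Choose $W_j$ with $\|W_j\|=1$ and $\langle W_j,z_j\rangle=\|z_j\|_*$.

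Put $w=\omega(m)$. Independently of the coins, draw independent $Y_1,\dots,Y_h,Z$ as in Lemma 5, and set $X=wZ/24$. By Lemmas 4(b) and 5 and Markov's inequality, the following events hold together with probability at least $1-\frac1{20}-\frac1{10}-\frac1{20}=0.8$.

1. Every $u_j$ is covered at level $w/\sqrt d$.
2. We have $|\langle u,X\rangle|\le w\|u\|_F/\sqrt d$ for every $u$ among the $u_j$ and the $W_j$.
3. We have $\frac1h\sum_i\|Y_i\|_*^2\le(45/\alpha)^2$.

By Lemma 4(a), the procedure then follows its zero run.

Up to a common scale, every unitarily invariant norm lies between the operator and nuclear norms. Thus $\alpha\max_{x\ne0}\|x\|_*/\|x\|_F\le p\le\sqrt d$, and by duality $\|W_j\|_F\le\sqrt d/\alpha$. Since $\Lambda(\ell)\ge48$, event 2 gives $|\langle W_j,X\rangle|\le w/\alpha\le\|X\|_*/2$. Consequently,
$$\|z_j-X\|_*\ge\max\Big\{\|z_j\|_*-\tfrac12\|X\|_*,\ \|X\|_*-\|z_j\|_*\Big\}\ge\tfrac14\|X\|_*=\frac{w\beta(\ell)}{96}.$$

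Now multiply $X$ and all the $Y_i$ by $\alpha\zeta/45$. The answers remain zero, and the inequality $|\langle W_j,X\rangle|\le\|X\|_*/2$ is preserved. So every error is at least $w\Lambda(\ell)\zeta/4320$, and the mean squared deviation is at most $\zeta^2$. Finally, Fubini's theorem gives a fixed input satisfying event 3 for which events 1 and 2 have probability at least $3/4$ over the coins.

**Part (b).** Here $\alpha=1$. If $d<40$, the claim follows from Theorem 1(b), so assume $d\ge40$. Let $u_j$ be the normalized probes of the zero run, and put $w=\omega(m/d)$.

Draw the $Y_i$ as in Lemma 5. The expected number of probes not covered at level $w/\sqrt d$ is at most $d/20$. We can therefore fix $Y_i$ that satisfy event 3 and leave at most $d/2$ probes uncovered. Let $g$ be a standard Gaussian on the orthogonal complement of the uncovered probes.

Jensen's inequality, applied to the missing Gaussian coordinates, gives $\mathbb E\|g\|_{\rm op}^2\le5q$. Since $d/2\le\mathbb E\|g\|_F^2\le\mathbb E[\|g\|_*\|g\|_{\rm op}]$, Cauchy–Schwarz gives $\mathbb E\|g\|_*^2\ge pd/20$. The nuclear norm is $\sqrt p$-Lipschitz, so $(\mathbb E\|g\|_*)^2\ge pd/20-p\ge pd/40$. Concentration now yields
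$$\Pr\big(\|g\|_*\le\sqrt{pd/160}\big)\le e^{-d/320}.$$
With $\theta=\sqrt{2\log(1400m/d)}$, Šidák's inequality gives
$$\Pr\big(\max_j|\langle u_j,g\rangle|\le\theta\big)\ge\Big(1-\frac d{700m}\Big)^m\ge e^{-d/350}>e^{-d/320}.$$
Hence some $g$ in the subspace has $\max_j|\langle u_j,g\rangle|\le\theta$ and $\|g\|_*>\sqrt{pd/160}$.

By Lemma 4(a), both choices $X=\pm wg/(\theta\sqrt d)$ produce the zero run. One of them has error at least $w\sqrt{p/160}/\theta$, while the mean deviation is at most $45$. ∎

### B.5 Proof of Corollary 1

Combine Theorems 1(b), 3 and 4. For the second formula, note that $\log(em/d)\ge\frac12\log(em)$ when $m\ge d^2$, and that Theorem 1(b) suffices when $\Lambda<48$.

It remains to check the table.

- For $r\le2$, we have $\alpha=1$. The inequality $\|Z\|_{S_r}\le p^{1/r-1/2}\|Z\|_F$ gives $\beta(\ell)\le p^{1/r-1/2}\ell^{-1/2}$.
- For $2\le r\le\infty$, we have $\alpha=p^{1/2-1/r}$. The inequality $\|Z\|_{S_r}\le\|Z\|_F^{2/r}\|Z\|_{\rm op}^{1-2/r}$ gives $\beta(\ell)\le\ell^{1/r-1}$.

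If $\ell\le p$, these bounds are attained within a factor of three by matrices whose nonzero singular values all equal one, of ranks $p$ and $\lceil\ell\rceil$ respectively. If $\ell>p$, both resulting bounds on $\Lambda(\ell)$ are at most one. ∎

### B.6 Proof of Corollary 2

*Lower bound.* Let each worker report the gradients of $f_i(x)=\frac\mu2\|x\|_F^2+\langle v_i,x\rangle$. Choose $\mu>0$ so small that $\mu\|x\|_*\le L_0\|x\|$ for all $x$. Then Assumption 1 holds, and $\nabla f_i-\nabla f=v_i-\bar v$.

Each median requested by the method equals a known number plus $\sum_tc_t$ times the answer to the probe $u$. The method is therefore an $m$-median procedure. Since $\nabla f(\hat x)=\bar v+\mu\hat x$, we apply Theorem 4(a) to the outputs $z=-\mu\hat x$.

*Upper bound.* We use the usual descent argument, as in [1]. Run Byz-LMO without momentum:
$$v^k=A\big(\text{gradients reported at }x^k\big),\qquad x^{k+1}=x^k+\gamma\operatorname*{argmin}_{\|z\|\le1}\langle v^k,z\rangle.$$
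Here $A$ is an $m$-median rule from Theorem 3 with fixed probes and coefficient $\kappa\le C\kappa_0\Lambda(\ell)$, and $\gamma L_1\le\frac12$. Assumption 2 gives $\|v^k-\nabla f(x^k)\|_*\le\kappa\zeta$.

For $\|y-x\|\le\gamma$, the supremum $M_i$ in Assumption 1 satisfies $M_i\le\|\nabla f_i(x)\|_*+\gamma(L_0+L_1M_i)$. So $L_0+L_1M_i\le2(L_0+L_1\|\nabla f_i(x)\|_*)$. Put $g_k=\|\nabla f(x^k)\|_*$. Averaging over $\mathcal G$ and integrating along the step, we obtain
$$f(x^{k+1})\le f(x^k)-\gamma g_k+2\gamma\kappa\zeta+\gamma^2(L_0+L_1\zeta+L_1g_k).$$
Summing over $k<K$ gives
$$\min_{k<K}g_k\le\frac{2(f(x^0)-f^*)}{\gamma K}+2\gamma(L_0+L_1\zeta)+4\kappa\zeta.$$
Returning the iterate with the smallest $\|v^k\|_*$ adds at most $2\kappa\zeta$. With $\gamma$ proportional to $K^{-1/2}$, the limiting error is at most $6\kappa\zeta$. ∎
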